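# Reconstructing Trigonometric Polynomials with Any $N$ Known Frequencies from $O(N(\log\log N)^2)$ Noisy Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix any $N$ frequencies in $\mathbb Z^n$. A trigonometric polynomial with these frequencies is observed at $m$ independent uniform points of the torus, with centered uncorrelated noise of variance at most $\sigma^2$. We prove that if $m\ge CN(\log\log N)^2$, then outside an event of polynomially small probability, least squares has mean square error $O(\sigma^2N/m)$. The constants depend neither on the frequencies nor on the dimension.

## §1. Introduction

How many noisy point values, taken at random, are needed to reconstruct a function from a known space of dimension $N$? Smale and Zhou [14] bounded the error of least squares through a number attached to the sample, its richness, and called for better estimates of that number. For independent random points the standard sample size is $N\log N$. A sample of this size is as rich as possible up to a constant, and some spaces cannot do with less.

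We show that for trigonometric polynomials sampled uniformly on a torus, the factor $\log N$ can be replaced by $(\log\log N)^2$, whatever the frequencies and the dimension. In this range the richness may be far below its best value. Least squares succeeds because the poorly sampled directions are too few to affect the error. Our main estimate counts them.

The proof adds the sample in rounds. Each round raises the fraction of poorly sampled directions to a fixed power greater than one. The one analytic input is that a trigonometric polynomial cannot be concentrated too well on a small set.

We do not know whether a constant can replace $(\log\log N)^2$.

## §2. Motivating Examples

**Example 1 (step functions).** *Divide $[0,1]$ into $N=2^k$ equal cells and consider the functions constant on each cell. This space is spanned by $N$ Walsh functions, which are orthonormal characters of modulus one. Reconstruction needs a point in every cell, hence about $N\log N$ random points. With $m$ points, the expected fraction of unobserved dimensions is $(1-1/N)^m\approx e^{-m/N}$.*

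So no argument valid for all bounded orthonormal systems can improve on $N\log N$.

**Example 2 (periodic Shannon sampling).** *Take $N$ consecutive frequencies on the circle. If $m=o(N\log N)$, the sample has gaps much longer than $1/N$, and a Dirichlet kernel centered in such a gap is almost invisible. The sampling matrix is therefore not well conditioned.*

**Example 3 (many variables).** *In high dimensional approximation the frequencies may form a hyperbolic cross, a cube $\{0,1\}^n$, or a set produced by a selection procedure. In general such a space has no Nyquist spacing, and the distance on the torus does not tell which sample points carry similar information.*

## §3. Learning from Random Samples

Let $X=\mathbb R^n/\mathbb Z^n$, with Lebesgue probability measure $|\cdot|$ and $L^2$ norm $\|\cdot\|$. Put $\phi_t(x)=e^{2\pi i t\cdot x}$. For a set $\bar t\subset\mathbb Z^n$ with $N$ elements, let $\mathcal H_{\bar t}$ be the complex span of $\{\phi_t:t\in\bar t\}$.

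**Standing Hypothesis.** *The points $\bar x=(x_1,\dots,x_m)$ are independent and uniform on $X$. The data are $y_i=f^*(x_i)+\eta_i$. Given $\bar x$, the $\eta_i$ are uncorrelated, with mean zero and variance at most $\sigma^2$.*

Write
$$\mathcal C_{\bar x,\bar t}=(\phi_t(x_i))_{i\le m,\,t\in\bar t},\qquad A_{\bar t}=\tfrac1m\,\mathcal C_{\bar x,\bar t}^*\,\mathcal C_{\bar x,\bar t}.$$

**Definition 1** ([14]). *The **richness** $\lambda_{\bar x}$ is the minimum of $|\mathcal C_{\bar x,\bar t}v|$ over unit vectors $v$.*

Thus $\lambda_{\bar x}^2/m$ is the smallest eigenvalue of $A_{\bar t}$. The reconstruction is
$$f_{\mathbf z,\gamma}=\arg\min_{f\in\mathcal H_{\bar t}}\Big\{\frac1m\sum_{i=1}^m|f(x_i)-y_i|^2+\gamma\|f\|^2\Big\}.\tag{3.1}$$
For $\gamma=0$ we call it $f_{\mathbf z}$. It is unique when $\lambda_{\bar x}>0$.

**Theorem 1.** *For every $b\ge1$ there is a constant $C$, depending only on $b$, with the following property. Assume the standing hypothesis, $N\ge16$, and*
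$$m\ge CN(\log\log N)^2.\tag{3.2}$$
*Then the event $\Omega=\{\lambda_{\bar x}^2\ge mN^{-1/b}\}$ has probability at least $1-CN^{-b}$, and for every $f^*\in\mathcal H_{\bar t}$,*
$$E\big(1_\Omega\|f_{\mathbf z}-f^*\|^2\big)\le C\,\frac{\sigma^2N}{m}.$$

**Remark.** *The order of the error is best possible for least squares. If all the variances equal $\sigma^2$, its mean square error on any rich sample is $\frac{\sigma^2}m\operatorname{tr}A_{\bar t}^{-1}\ge\sigma^2N/m$.*

The paper [14] ends by asking for estimates when $f^*$ lies outside the space. We obtain one after at most doubling the frequency set.

**Theorem 2.** *Under the assumptions of Theorem 1, with $C$ suitably enlarged, there is a set $\bar s\supset\bar t$ of fewer than $2N$ frequencies, not depending on the data or on $f^*$, with the following property. The event $\Omega'=\{A_{\bar s}\ge N^{-1}I\}$ has probability at least $1-CN^{-b}$. For every $f^*\in L^2(X)$, the least squares solution $f^{\bar s}_{\mathbf z}$ in $\mathcal H_{\bar s}$ satisfies*
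$$E\big(1_{\Omega'}\|f^{\bar s}_{\mathbf z}-f^*\|^2\big)\le C\min_{f\in\mathcal H_{\bar t}}\|f-f^*\|^2+C\,\frac{\sigma^2N}m.$$

Both theorems are proved in Section 9. They rest on the following estimate, which holds at every sample size.

**Theorem 3.** *For every $b\ge1$ there are $c,C>0$, depending only on $b$, such that for every $\bar t$, every number $m$ of independent uniform points and every $\varepsilon>0$,*
$$\frac1N\,E\,\#\{\text{eigenvalues of }A_{\bar t}\text{ in }[0,\varepsilon]\}\le C(\varepsilon^b+\omega),\qquad \omega:=\exp\Big(-\min\big\{N,\ e^{c\sqrt{m/N}}\big\}\Big).$$

The term $\omega$ takes the place of the term $e^{-m/N}$ in Example 1. It also tells how much regularization suffices when $m$ is a fixed multiple of $N$.

**Corollary 1.** *Assume the standing hypothesis and take $\gamma=\omega$, with $b=2$. If $f^*$ is drawn uniformly from the unit sphere of $\mathcal H_{\bar t}$, independently of the points and the noise, then $E\|f_{\mathbf z,\gamma}-f^*\|^2\le C(\sigma^2N/m+\omega)$.*

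Random sampling of trigonometric polynomials was studied by Bass and Gröchenig [1]. That $N\log N$ independent points suffice for arbitrary frequencies is in [7], and the corresponding least squares theory is in [2, 3]. To our knowledge this was the best bound for independent points and arbitrary frequencies. A sample of size $O(N)$ suffices if the points are selected jointly; see [4] and the survey [8]. It also suffices under a small-ball condition [10], which fails in Example 2. For that example, a power law for the small eigenvalues was observed numerically in [12]. The square case $m=N$ is very badly conditioned [16].

## §4. Probability Inequalities

Until the end of Section 8 we fix $\bar t$, write $\mathcal H=\mathcal H_{\bar t}$, and use the measure $d\nu=N\,dx$. The inner product and norm of $L^2(\nu)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\nu$. The reproducing kernel of $\mathcal H$ is then
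$$K(x,y)=K_y(x)=\frac1N\sum_{t\in\bar t}\phi_t(x-y),\qquad K(y,y)=\|K_y\|_\nu^2=1.$$
For a finite sample $\bar x$ and a measurable set $S$, define operators on $\mathcal H$ by
$$\langle G_{\bar x}f,f\rangle=\sum_{x\in\bar x}|f(x)|^2,\qquad \langle L_Sf,f\rangle=\int_S|f|^2d\nu .$$
Then $L_X=I$, and for a sample of $m$ points $G_{\bar x}$ has the eigenvalues of $\frac mNA_{\bar t}$.

A *Poisson sample of rate $\rho$* is a Poisson process with intensity $\rho\nu$. Expectation for it is written $E_\rho$. The quantity to be estimated is
$$D(\rho,\gamma)=\frac1N\,E_\rho\,\#\{\text{eigenvalues of }G_{\bar x}\text{ in }[0,\gamma]\}.$$
It is nonincreasing in $\rho$ and nondecreasing in $\gamma$.

We quote three facts. Put $\nabla_yg(\bar x)=g(\bar x\cup\{y\})-g(\bar x)$. For bounded $g$ one has [9]
$$\frac d{d\rho}E_\rho g=\int E_\rho\nabla_yg\,d\nu(y).\tag{4.1}$$
If also $g\ge1$, Wu's inequality [17] gives
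$$E_\rho(g\log g)-E_\rho g\,\log E_\rho g\le\rho\int E_\rho(\nabla_yg\,\nabla_y\log g)\,d\nu(y).\tag{4.2}$$
For independent random Hermitian matrices $Y_i$, Tropp [15] proved
$$E\operatorname{tr}\exp\sum_iY_i\le\operatorname{tr}\exp\sum_i\log Ee^{Y_i}.\tag{4.3}$$

**Lemma 1.** *Let $H$ be a positive definite operator on $\mathcal H$, let $\tau,v>0$, and put $S=\{y:\langle H^{-1}K_y,K_y\rangle\le\tau\}$. For a Poisson sample $\bar y$ of rate $\rho$, the expected number of nonnegative eigenvalues of $\frac\rho2L_S-G_{\bar y}-v\tau H$ is at most $Ne^{-v}$.*

**Proof.** For $y\in S$ the operator $U_y=(\tau H)^{-1/2}G_{\{y\}}(\tau H)^{-1/2}$ lies between $0$ and $I$. Hence $I-e^{-U_y}\ge U_y/2$. Split $\bar y$ into $k$ independent samples $\bar y_i$ of rate $\rho/k$, and let $Y_i=-\sum_{y\in\bar y_i\cap S}U_y$. Then
$$\log Ee^{Y_i}\le Ee^{Y_i}-I\le-\frac\rho{2k}\int_SU_y\,d\nu+O(k^{-2}).$$
Apply (4.3) with one extra deterministic summand, and let $k\to\infty$. This gives
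$$E\operatorname{tr}\exp\Big(\frac\rho2\int_SU_y\,d\nu-\sum_{y\in\bar y\cap S}U_y\Big)\le N.$$
So the operator in the exponent has on average at most $Ne^{-v}$ eigenvalues $\ge v$. Conjugate by $(\tau H)^{1/2}$ and use $G_{\bar y}\ge G_{\bar y\cap S}$. □

The choice $H=I$, $\tau=1$, $v=\rho/4$ gives
$$D(\rho,\rho/4)\le e^{-\rho/4}.\tag{4.4}$$

**Lemma 2.** *Let $Z\ge0$ be a bounded function of the sample with $-1\le\nabla_yZ\le0$. Then for every $\mu>0$,*
$$E_{\rho e^\mu}\,e^{\mu Z}\le\exp(\mu E_\rho Z).$$

**Proof.** Let $g=e^{\mu Z}$ and $\Psi(\mu,\rho)=\log E_\rho g$. We have $\nabla_yg\,\nabla_y\log g\le-\mu\nabla_yg$. By (4.1) and (4.2),
$$\mu\,\partial_\mu\Psi-\Psi\le-\mu\rho\,\partial_\rho\Psi .$$
This says that $\mu\mapsto\Psi(\mu,\rho e^\mu)/\mu$ is nonincreasing. Its limit at $0$ is $E_\rho Z$. □

Lemma 1 is a form of the matrix Chernoff inequality [15]. Lemma 2 is a Poisson relative of an inequality of Samorodnitsky [13], and its proof is the usual passage from a logarithmic Sobolev inequality to hypercontractivity.

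## §5. Concentration on Small Sets

This section supplies the property that fails in Example 1. We use the Turán–Nazarov inequality [11]. It states that a trigonometric polynomial $g$ on the circle with at most $M$ terms satisfies
$$\sup|g|\le(C/|Y|)^{M-1}\sup_Y|g|$$
for every set $Y$ of positive measure, where $C$ is an absolute constant.

It follows that if $g$ has at most $M$ terms on $X$ and $|Y|\ge\frac12$, then
$$\|g\|^2\le e^{CM}\int_Y|g|^2dx,\tag{5.1}$$
with another absolute constant $C$. Indeed, $Y'=\{x\in Y:|g(x)|^2\le4\int_Y|g|^2\}$ has measure at least $\frac14$. Choose $v\in\mathbb Z^n$ such that the numbers $t\cdot v$ are distinct for the frequencies $t$ of $g$. By Fubini's theorem some circle $s\mapsto x+sv$ spends at least a quarter of its time in $Y'$. Apply the inequality on that circle, where the mean of $|g|^2$ is $\|g\|^2$.

**Proposition 1.** *There is an absolute constant $C_0\ge1$ such that if $2\le j\le N/2$ and $\nu(S)\le j$, then*
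$$\|f\|^2\le e^{C_0j\log j}\int_{X\setminus S}|f|^2dx,\qquad\forall f\in\mathcal H.$$

**Proof.** If $|S|\le\frac1{2N}$, the bound holds with constant $2$, because $|f|^2\le N\|f\|^2$. Otherwise we shall find $M\ge1$ and $S'\subset S$ with
$$|S\setminus S'|\ge\frac{cM}{N\log j},\qquad\int_{X\setminus S'}|f|^2dx\le e^{CM}J,\qquad\text{where } J:=\int_{X\setminus S}|f|^2dx.\tag{5.2}$$
Repeating this step leads to the first case. The numbers $M$ used add up to at most $c^{-1}j\log j$, so the proposition follows.

Take finite subgroups $\{0\}=\Gamma_0\subset\Gamma_1\subset\cdots$ of $X$, each of index two in the next, with dense union. Let $d_k(x)$ be the fraction of the coset $x+\Gamma_k$ that lies in $S$, and let $S_k=\{d_k>\frac1{2N}\}$. The Fourier series of $d_k$ shows that $d_k\to|S|$ in $L^2$, so $|S_k|\to1$. Since $d_{k+1}$ is the average of two translates of $d_k$, we have $|S_{k+1}|\le2|S_k|$. Also $|S_0|=|S|\le\frac12$. Hence we can fix $k$ with $\frac14<|S_k|\le\frac12$.

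Put two frequencies in the same class if their characters agree on $\Gamma_k$. Suppose $g$ involves at most $M'$ classes. On each coset, the maximum of $|g|^2$ is then at most $M'$ times its mean. Therefore
$$\int_R|g|^2dx\le2\int_{R\setminus S}|g|^2dx\qquad\text{if $R$ is $\Gamma_k$-invariant and $M'd_k\le\tfrac12$ on $R$.}\tag{5.3}$$
In particular $\int_{X\setminus S_k}|f|^2dx\le2J$.

By Markov's inequality, $|\{d_k>8j/N\}|\le\frac18$. So for some power of two $M\ge1$, the set
$$R=\Big\{\frac M{2N}<d_k\le\frac MN\Big\}$$
has measure at least $c'/\log j$. Put $S'=S\setminus R$. Then $|S\setminus S'|=\int_Rd_k\,dx$, which gives the first half of (5.2).

Write $f=f'+f''$, where $f'$ collects the classes containing at most $2M$ elements of $\bar t$. Different classes are orthogonal on every $\Gamma_k$-invariant set. Applying (5.1) to each class of $f'$, with $Y=X\setminus S_k$, gives $\|f'\|^2\le2e^{2CM}J$. The function $f''$ involves at most $N/(2M)$ classes. So (5.3) gives $\int_R|f''|^2dx\le4J+4\|f'\|^2$. These two bounds give the second half of (5.2). □

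Splitting the frequencies into classes before applying the Turán lemma is Nazarov's idea [11], and (5.3) is the uncertainty principle of Donoho and Stark [5]. Inequalities of the type of Proposition 1 also go back to [11]. The proof is included to have constants independent of $n$.

## §6. The Poor Set

Fix $0<\alpha\le1/200$. From now on $T$ is a parameter, assumed larger than a constant depending only on $\alpha$, and
$$\beta=e^{-\alpha T}\le\tfrac14.$$
For $0<\gamma\le1$ and a sample $\bar x$, put
$$H_{\bar x}=G_{\bar x}+\gamma\beta^3I,\qquad Q_{\bar x}(y)=\langle H_{\bar x}^{-1}K_y,K_y\rangle .$$
The **poor set at level $\gamma$** is $\{y:Q_{\bar x}(y)>\gamma^{-1}\beta^{-2}\}$. It shrinks when points are added. We shall use the identity
$$\det H_{\bar x\cup\{y\}}=(1+Q_{\bar x}(y))\det H_{\bar x}.\tag{6.1}$$

**Definition 2.** *A random set $F\subset X$ is **$(a,q)$-sparse** if $E\exp(a\,\nu(F\cap B))\le\exp(aq\,\nu(B))$ for every measurable set $B$.*

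Jensen's inequality then gives $E\nu(F)\le qN$. If $0\le w\le1$, writing $w=\int_0^11_{\{w>v\}}dv$ and using Hölder's inequality gives
$$E\exp\Big(a\int_Fw\,d\nu\Big)\le\exp\Big(aq\int w\,d\nu\Big).\tag{6.2}$$

**Proposition 2.** *Let $\rho,\Delta>0$ and $0<\mu\le1$. Let $P_{\bar x}$ be the spectral projection of $G_{\bar x}$ for $[0,\gamma]$, and put*
$$q=10\,E_\rho\min\{1,\ \gamma\langle H_{\bar x}^{-1}P_{\bar x}K_0,K_0\rangle\}.$$
*Then the poor set $F$ at level $\gamma$ of a Poisson sample of rate $\rho e^\mu+\Delta$ is $(\mu\Delta/10,\,q)$-sparse.*

**Proof.** Start with a sample $\bar x$ of rate $\rho e^\mu$. Let further points arrive, at rate one, during the time interval $[0,\Delta]$. Fix $B$, and let $\bar y$ consist of the arrivals in $B$. Define matrices indexed by $\bar y$:
$$M=\big(\langle H_{\bar x}^{-1}K_{y'},K_y\rangle\big),\qquad J=I+\big(K(y,y')\big).$$
Let $Z$ be the number of positive eigenvalues of $M-\gamma^{-1}J$.

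First hold $\bar y$ fixed. Adding a point to $\bar x$ subtracts from $M$ a positive semidefinite matrix of rank at most one. So $Z$ satisfies the hypothesis of Lemma 2.

Let $M'$ be defined like $M$, with $H_{\bar x}^{-1}P_{\bar x}$ in place of $H_{\bar x}^{-1}$. Since $H_{\bar x}^{-1}\le\gamma^{-1}I+H_{\bar x}^{-1}P_{\bar x}$, the number $Z$ is at most the number of eigenvalues of $\gamma M'$ above $1$. Delete the rows and columns with $\gamma M'_{yy}>1$. Each deletion lowers this count by at most one, and the count for the remaining matrix is at most its trace. Thus
$$Z\le\sum_{y\in\bar y}\min\{1,\gamma M'_{yy}\}.$$
By translation invariance, $E_\rho Z\le q\,\#\bar y/10$. Apply Lemma 2 and average over $\bar y$. Since $\mu q/10\le1$, we obtain
$$Ee^{\mu Z}\le\exp\big(\Delta\nu(B)(e^{\mu q/10}-1)\big)\le\exp\big(\mu q\Delta\nu(B)/5\big).\tag{6.3}$$

Call a point of $\bar y$ *essential* if it lies in the poor set of the sample present just before its arrival. Let $r$ be the number of essential points, and let $M_0,J_0$ be the corresponding principal submatrices. By (6.1) and the monotonicity of $Q$,
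$$\det(I+M_0)\ge(\gamma^{-1}\beta^{-2})^r.$$
In the other direction, $I+M_0\le\gamma^{-1}\beta^{-3}J_0$. On a subspace of codimension at most $Z$ we have the better bound $I+M_0\le2\gamma^{-1}J_0$. Hadamard's inequality gives $\det J_0\le2^r$. Hence $\det(I+M_0)\le(4/\gamma)^r\beta^{-3Z}$. As $\beta\le\frac14$, it follows that $r\le3Z$.

Let $F_\tau\supset F$ be the poor set at time $\tau$. Essential points arrive with intensity $\nu(F_\tau\cap B)$. The exponential martingale of this counting process gives
$$E\exp\Big((1-e^{-\mu/3})\int_0^\Delta\nu(F_\tau\cap B)\,d\tau-\frac{\mu r}3\Big)=1.$$
Since $1-e^{-\mu/3}\ge\mu/5$, we get $E\exp\big(\frac{\mu\Delta}5\nu(F\cap B)-\mu Z\big)\le1$. Combine this with (6.3) by the Cauchy–Schwarz inequality. □

We need two cases. In the first the poor set has very small measure. In the second it is larger, but it is unlikely to fill much of any given set of moderate measure.

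**Lemma 3.** *(a) Suppose $\rho\le10T$ and $D(\rho,\gamma)\le e^{-T}$. Then the poor set at level $\gamma$ of a Poisson sample of rate $\rho+30$ is $(1/T,\ 10\beta^{-3}e^{-T})$-sparse.*

*(b) For every $a>0$, the poor set at level $\beta$ of a Poisson sample of rate $10a+130\log T$ is $(a,T^{-9})$-sparse.*

**Proof.** (a) Take $\mu=1/T$ and $\Delta=10$, so that $\rho e^\mu+\Delta\le\rho+30$. By translation invariance, $E_\rho\langle P_{\bar x}K_0,K_0\rangle=D(\rho,\gamma)$. Also $\gamma H_{\bar x}^{-1}\le\beta^{-3}I$. This gives the bound for $q$.

(b) Take $\gamma=\beta$, $\mu=1$, $\Delta=10a$ and $\rho=44\log T+1$. Then $q\le10\beta^{1/2}+10\pi_\rho$, where $\pi_\rho$ is the probability at rate $\rho$ that $Q_{\bar x}(0)>\beta^{-1/2}$. Consider
$$\Phi=\log\det(G_{\bar x}+\beta^{1/4}I)-\log\det(G_{\bar x}+\beta^4I)\ge0.$$
By (6.1) and the same identity for the first determinant, adding a point $y$ never increases $\Phi$. If $Q_{\bar x}(y)>\beta^{-1/2}$, it lowers $\Phi$ by at least $\log(\beta^{-1/4}/2)\ge1$. Integrating (4.1) over $[\rho-1,\rho]$ gives $N\pi_\rho\le E_{\rho-1}\Phi$.

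Each eigenvalue of $G_{\bar x}$ contributes at most $T$ to $\Phi$. It contributes at most $\beta^{1/4}$ if it exceeds $1$. So (4.4) gives $\pi_\rho\le T^{-10}+\beta^{1/4}$, and $q\le T^{-9}$ for large $T$. □

## §7. Separating the Clusters

We now show that few functions are concentrated on the intersection of two independent poor sets. Up to a negligible part, the intersection breaks into weakly interacting clusters to which Proposition 1 applies.

**Proposition 3.** *There is a constant $C_1$, depending only on $\alpha$, with the following property. Let $T\le N$ and $q=10\beta^{-3}e^{-T}$. Let $F$ be $(1/T,q)$-sparse, and let $F'$ be $(C_1\log T,\,T^{-9})$-sparse and independent of $F$. Then the number $r$ of eigenvalues of $L_{X\setminus(F\cap F')}$ in $[0,6T\beta]$ satisfies*
$$Er\le\tfrac12Ne^{-1.1T}.$$

**Proof.** All integrals and convolutions are taken with respect to $\nu$. Put
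$$\theta=e^{-T/8},\qquad s=T^3,\qquad d=T^5,\qquad j=\Big\lfloor\frac{\alpha T}{2C_0\log T}\Big\rfloor,\qquad\kappa=\beta^{1/2}.$$
Let $\Pi$ be the orthogonal projection of $L^2(\nu)$ onto $\mathcal H$. We have $2\le j\le N/2$ and $e^{-C_0j\log j}\ge\kappa$. By duality, Proposition 1 gives
$$\|(I-\Pi)g\|_\nu^2\ge\kappa\|g\|_\nu^2\qquad\text{if $g$ is supported on a set of $\nu$-measure at most $j$.}\tag{7.1}$$

*Step 1: neighborhoods.* The functions $p(x)=|K(x,0)|^2$ and $\bar p=\sum_{k\ge1}2^{-k}p^{*k}$ are even, bounded by $1$, and have integral $1$. Also $p\le2\bar p$. Define
$$B_1=\{\bar p\ge\theta\},\qquad\chi=1_{B_1}*1_{B_1},\qquad B_2=B_1\cup\{\chi\ge\theta\},$$
$$\psi=1_{B_2}*1_{B_2}+1_{B_2}*p*1_{B_2},\qquad w=\min\{1,(\bar p+\chi+\psi)/\theta\}.$$
Markov's inequality gives $\nu(B_1)\le\theta^{-1}$ and $\nu(B_2)\le2\theta^{-3}$, and hence $\int w\le10\theta^{-7}$. Note that $0\in B_1$, and that $w=1$ on $B_2$ and on $\{\psi\ge\theta\}$. Each of $\bar p,\chi,\psi$ is at most $\theta w$ wherever it is less than $\theta$.

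Let
$$F_0=\Big\{x\in F:\int_Fw(x-y)\,d\nu(y)\le s\Big\}.$$
Since $q\int w\le1$, inequality (6.2) gives
$$E\nu(F\setminus F_0)\le Ne^{1-T^2}.\tag{7.2}$$

*Step 2: centers.* Given $F$, draw a Poisson process with intensity $T\nu$ on $F_0$, independently of $F'$. Keep those of its points $z$ for which $\sum_{z'}w(z-z')\le d$, the sum being over the whole process. Call the points kept *centers*, and let $n_c$ be their number.

Let $F_1$ be the set of $x\in F_0$ such that $\nu(F_0\cap(x+B_1))\ge\frac16$ but $x+B_1$ contains no center. By Mecke's formula [9] and the exponential Markov inequality, a given $x\in F_0$ lies in $F_1$ with probability at most
$$e^{-T/6}+Ts\exp\big((e-1)Ts+1-d\big)\le\theta .$$
Therefore
$$En_c\le TqN,\qquad E\nu(F_1)\le\theta qN.\tag{7.3}$$

Join two centers if $\psi(z-z')\ge\theta$. Each center has at most $d$ centers within graph distance one, itself included.

Put $W=F_0\cap F'$. Call a center $z$ *open* if $\nu(W\cap(z+B_2))\ge\frac1{12}$. A *cluster* is a connected component of the subgraph of open centers. A cluster $S$ is *large* if $\nu(W\cap(S+B_2))>j$.

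*Step 3: large clusters are rare.* Condition on $F$ and the centers. Suppose a given center $z_1$ belongs to a large cluster $S$. Choose $z_2,z_3,\dots$ in $S$, each at graph distance exactly two from the set already chosen. Stop when $j$ centers have been chosen, or when all of $S$ is within distance one of them. At most $(jd^2)^j$ sequences can arise.

For such a sequence let $Y$ be the union of the sets $F_0\cap(z+B_2)$ over all centers $z$ within distance one of it. Then $\nu(Y)\le jds$. We claim that $\nu(F'\cap Y)\ge j/24$.

If $j$ centers were chosen, they are open and no two are joined. Their sets $z_i+B_2$ thus overlap pairwise in measure less than $\theta$, and $\nu(F'\cap Y)\ge j/12-j^2\theta$. Otherwise $Y\supset F_0\cap(S+B_2)$, and $\nu(F'\cap Y)>j$. This proves the claim.

For a fixed sequence, $Y$ does not depend on $F'$. Put $a=C_1\log T$. The probability that $z_1$ lies in a large cluster is then at most
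$$(jd^2)^j\exp\big(-aj/24+aT^{-9}jds\big)\le e^{-aj/50}\le\theta,$$
provided $C_1$ is large enough in terms of $\alpha$. Let $R_1$ be $s$ times the number of centers in large clusters. We have shown that
$$ER_1\le s\theta\,En_c.\tag{7.4}$$

*Step 4: the mass lies near open centers.* Let $f_1,\dots,f_r$ be orthonormal eigenfunctions for the eigenvalues being counted. Put $\mathbf f=(f_1,\dots,f_r)$ and $u=|\mathbf f|^2$. Then $u\le1$ and $\int u=r$, and
$$\ell:=\int_{X\setminus W}u\le6T\beta r+\nu(F\setminus F_0).\tag{7.5}$$

For $x\in W$, split the formula $\mathbf f(x)=\int K(x,y)\mathbf f(y)\,d\nu(y)$ into integrals over $W\cap(x+B_1)$, over $W\setminus(x+B_1)$, and over $X\setminus W$.

- By the Cauchy–Schwarz inequality, the first has squared length at most $\nu(W\cap(x+B_1))\,(p*(u1_W))(x)$.
- By Bessel's inequality, the second has squared length at most $\int_{W\setminus(x+B_1)}p(x-y)\,d\nu(y)\le2s\theta$.
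- The third is $\mathbf g(x)$, where $\mathbf g=\Pi(\mathbf f1_{X\setminus W})$ and $\int|\mathbf g|^2\le\ell$.

Put $U=\{x\in W:\nu(W\cap(x+B_1))\ge\frac16\}$ and $\zeta=(6s\theta+3|\mathbf g|^2)1_W$. We obtain
$$u1_W\le\tfrac12\,p*(u1_W)+1_U+\zeta$$
everywhere on $X$. Iteration gives
$$u1_W\le(1_U+\zeta)+\bar p*(1_U+\zeta).\tag{7.6}$$

Let $W'$ be the part of $W$ covered by the sets $z+B_2$ with $z$ open. Define
$$h(x)=\sum_{\text{centers }z\in x+B_1}\nu\big((F_0\cap(x+B_1))\setminus(z+B_2)\big).$$
Then
$$\int h=\sum_z\int_{F_0\setminus(z+B_2)}\chi(y-z)\,d\nu(y)\le s\theta n_c.$$

Suppose $x\in U\setminus F_1$ and $h(x)\le\frac1{12}$. Then $x+B_1$ contains a center, and this center is open. Hence $x\in W'$, and
$$\int_{W\setminus W'}\bar p(x-y)\,d\nu(y)\le h(x)+s\theta.$$
The other points of $U$ have total measure at most $\nu(F_1)+12\int h$. Integrating (7.6) over $W\setminus W'$ and adding $\ell$, we find
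$$\ell':=\int_{X\setminus W'}u\le7\ell+R_2,\qquad R_2:=2\nu(F_1)+25s\theta n_c+13s\theta\,\nu(F).\tag{7.7}$$

*Step 5: distinct clusters interact weakly.* Partition $W'$ into sets $W_S\subset W\cap(S+B_2)$, one for each cluster $S$. Since $(I-\Pi)f_i=0$,
$$\sum_i\|(I-\Pi)(f_i1_{W'})\|_\nu^2\le\ell'.$$
Expand the left side according to the partition.

The sets $W_S$ of the large clusters have total measure at most $R_1$. By (7.1), the diagonal terms therefore add up to at least $\kappa(r-\ell'-R_1)$.

The off-diagonal terms add up to minus the integral of $K(x,y)\sum_if_i(y)\overline{f_i(x)}$ over $\bigcup_{S\ne S'}W_S\times W_{S'}$. The second factor has squared $L^2$ norm $r$ on $X\times X$. For the first factor,
$$\sum_{S\ne S'}\int_{W_S}\int_{W_{S'}}p(x-y)\le\sum_{z,z':\ \psi(z-z')<\theta}\psi(z-z')\le\theta dn_c.$$
Consequently
$$\kappa(r-\ell'-R_1)\le\ell'+\sqrt{r\theta dn_c}\le\ell'+\frac{\kappa r}4+\frac{\theta dn_c}\kappa .$$
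Insert (7.5) and (7.7), and use $84T\beta\le\kappa/4$. This gives
$$r\le28\beta^{-1}\big(\nu(F\setminus F_0)+R_1+R_2+\theta dn_c\big).$$
By (7.2)–(7.4),
$$Er\le28\beta^{-1}N\big(e^{1-T^2}+42T^6\theta q\big).$$
Finally $\beta^{-1}\theta q=10e^{(4\alpha-9/8)T}\le10e^{-1.105T}$. The proposition follows for large $T$. □

## §8. Estimating the Richness

One round of sampling has the following effect.

**Proposition 4.** *There are constants $T_*$ and $C_2$, depending only on $\alpha$, such that if $T_*\le T\le N$, $\rho\le10T$ and $0<\gamma\le1$, then*
$$D(\rho,\gamma)\le e^{-T}\quad\Longrightarrow\quad D\big(\rho+C_2\log T,\ \gamma e^{-4\alpha T}\big)\le e^{-1.1T}.$$

**Proof.** Take independent Poisson samples $\bar x_1,\bar x_2,\bar y$ of rates $\rho+30$, $(10C_1+130)\log T$ and $2$. Their union $\bar x$ has rate at most $\rho+C_2\log T$. Let $F$ be the poor set of $\bar x_1$ at level $\gamma$, and $F'$ the poor set of $\bar x_2$ at level $\beta$. By Lemma 3 they satisfy the hypotheses of Proposition 3.

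Condition on $\bar x_1,\bar x_2$ and apply Lemma 1 twice, with $v=2T$. On a subspace of expected codimension at most $2Ne^{-2T}$, both of the following inequalities between quadratic forms hold:
$$L_{X\setminus F}\le G_{\bar y}+2T(\gamma^{-1}\beta^{-2}G_{\bar x_1}+\beta I),\qquad L_{X\setminus F'}\le G_{\bar y}+2T(\beta^{-3}G_{\bar x_2}+\beta I).$$
On this subspace, therefore,
$$L_{X\setminus(F\cap F')}\le2T\gamma^{-1}\beta^{-3}G_{\bar x}+4T\beta I.$$
Intersect it with the spectral subspace of $G_{\bar x}$ for $[0,\gamma\beta^4]$. On the intersection $L_{X\setminus(F\cap F')}\le6T\beta I$, so its dimension is at most the number $r$ of Proposition 3. The expected dimension of the spectral subspace is thus at most
$$\tfrac12Ne^{-1.1T}+2Ne^{-2T}\le Ne^{-1.1T}.\qquad\square$$

**Proof of Theorem 3.** Take $\alpha=1/(200b)$ and $\rho=m/(2N)$. For bounded $\rho$ the theorem holds by the choice of $C$, so assume that $\rho$ is large. Put $\bar T=\min\{N,e^{c\sqrt{2\rho}}\}$, so that $\omega=e^{-\bar T}$.

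Let $T_k=1.1^k\rho/8$, and let $\bar k$ be the first index with $T_{\bar k}>\bar T$. By (4.4), $D(\rho/2,1)\le e^{-T_0}$. Apply Proposition 4 with $T=T_0,\dots,T_{\bar k-1}$ in turn. There are at most $1+11\log\bar T$ rounds, and each adds at most $C_2\log\bar T$ to the rate. If $c$ is small, the total added is at most $\rho/2$. The rate thus stays at most $\rho\le10T_k$, as the proposition requires. We obtain
$$D\big(\rho,\ e^{-40\alpha(T_k-T_0)}\big)\le e^{-T_k},\qquad0\le k\le\bar k.$$
Given $0<\gamma\le1$, take the largest $k\le\bar k$ with $\gamma\le e^{-40\alpha(T_k-T_0)}$. Either $k=\bar k$, or $44\alpha T_k>\log(1/\gamma)$. Hence
$$D(\rho,\gamma)\le\omega+\gamma^{2b}.\tag{8.1}$$

A Poisson sample of rate $\rho$ has at most $m$ points with probability at least $\frac12$. Adding points does not increase the number of small eigenvalues. So the quantity in Theorem 3 is at most $2D(\rho,2\rho\varepsilon)$.

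If $\varepsilon\le(2\rho)^{-2}$, use (8.1) with $\gamma=\sqrt\varepsilon$. If $(2\rho)^{-2}<\varepsilon\le\frac18$, use (4.4) and $e^{-\rho/4}\le C(2\rho)^{-2b}$. If $\varepsilon>\frac18$, the bound holds for $C\ge8^b$. □

An induction in which bad regions become rarer at each step is familiar from the multiscale analysis of Fröhlich and Spencer [6]. Here no metric is available, and the neighborhoods are built from the kernel.

## §9. Sample Error and Approximation Error

Write $A=A_{\bar t}$. Theorem 3, with any exponent at least $2$, gives
$$E\operatorname{tr}(A+\gamma I)^{-1}=\int_0^\infty\frac{E\,\#\{\text{eigenvalues of }A\text{ in }[0,\varepsilon]\}}{(\varepsilon+\gamma)^2}\,d\varepsilon\le CN\Big(1+\frac\omega\gamma\Big).\tag{9.1}$$
The solution of (3.1) has coefficient vector $\frac1m(A+\gamma I)^{-1}\mathcal C_{\bar x,\bar t}^*\,y$. Given $\bar x$, its mean square error is the squared error for noiseless data plus a **sample error**, which is at most
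$$\frac{\sigma^2}m\operatorname{tr}\big(A(A+\gamma I)^{-2}\big)\le\frac{\sigma^2}m\operatorname{tr}(A+\gamma I)^{-1}.\tag{9.2}$$

**Proof of Corollary 1.** Averaged over $f^*$, the squared error for noiseless data is
$$\frac{\gamma^2}N\operatorname{tr}(A+\gamma I)^{-2}\le\frac\gamma N\operatorname{tr}(A+\gamma I)^{-1}.$$
Add (9.2) and use (9.1) with $\gamma=\omega$. □

**Proof of Theorem 1.** Apply Theorem 3 with exponent $b(b+1)$. If the constant in (3.2) is large, then $e^{c\sqrt{m/N}}\ge(\log N)^2$, so $\omega\le CN^{-b-1}$. Taking $\varepsilon=N^{-1/b}$ and using Markov's inequality, we see that $\Omega$ fails with probability at most $CN^{-b}$.

On $\Omega$, noiseless data are reconstructed exactly, and $A^{-1}\le2(A+N^{-1}I)^{-1}$. Now use (9.2) with $\gamma=0$ and (9.1) with $\gamma=1/N$. □

**Proof of Theorem 2.** Put $\gamma=1/N$ and $\tau(\bar s)=E\operatorname{tr}(A_{\bar s}+\gamma I)^{-1}$. Consider all $\bar s\supset\bar t$ with $\#\bar s\le2N$. The preceding proof applies to each of them. It gives the stated probability for $\Omega'$, and a bound $\tau(\bar s)\le C_3\,\#\bar s$ with $C_3\ge1$.

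Choose $\bar s$ for which $\tau(\bar s)-3C_3\,\#\bar s$ is within $1$ of its supremum. This quantity is at least $-3C_3N$ at $\bar t$, and at most $-4C_3N$ when $\#\bar s=2N$. Hence $\#\bar s<2N$, and
$$\tau(\bar s\cup\{\xi\})-\tau(\bar s)\le4C_3,\qquad\forall\xi\in\mathbb Z^n\setminus\bar s.\tag{9.3}$$

For $\xi\notin\bar s$ put $a_\xi=\frac1m\mathcal C_{\bar x,\bar s}^*(\phi_\xi(x_i))_i$. By block inversion, adding $\xi$ increases $\operatorname{tr}(A_{\bar s}+\gamma I)^{-1}$ by
$$\frac{1+|(A_{\bar s}+\gamma I)^{-1}a_\xi|^2}{1+\gamma-a_\xi^*(A_{\bar s}+\gamma I)^{-1}a_\xi}\ \ge\ \frac{1+|(A_{\bar s}+\gamma I)^{-1}a_\xi|^2}2.$$
Let $\mathcal Rf$ be the difference between $f$ and its least squares reconstruction in $\mathcal H_{\bar s}$ from noiseless data. On $\Omega'$ we have $\mathcal R\phi_\xi=0$ for $\xi\in\bar s$. For the other $\xi$,
$$\|\mathcal R\phi_\xi\|^2=1+|A_{\bar s}^{-1}a_\xi|^2\le4\big(1+|(A_{\bar s}+\gamma I)^{-1}a_\xi|^2\big).$$
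So (9.3) gives $E(1_{\Omega'}\|\mathcal R\phi_\xi\|^2)\le32C_3$.

Translating all the sample points by $h\in X$ preserves their law and the event $\Omega'$. It multiplies the inner product of $\mathcal R\phi_\xi$ and $\mathcal R\phi_{\xi'}$ by $\phi_{\xi-\xi'}(h)$. For $\xi\ne\xi'$ this inner product therefore has expectation zero on $\Omega'$. It follows that
$$E\big(1_{\Omega'}\|\mathcal Rf^*\|^2\big)\le32C_3\sum_{\xi\notin\bar s}|\widehat{f^*}(\xi)|^2$$
for every trigonometric polynomial $f^*$. The estimate extends to $L^2(X)$ by continuity, since on $\Omega'$ the reconstruction of any $g$ has squared norm at most $\frac Nm\sum_i|g(x_i)|^2$.

Finally, by (9.2), the expected sample error on $\Omega'$ is at most $2\sigma^2\tau(\bar s)/m\le4C_3\sigma^2N/m$. □

## §10. Convolution Kernels

Let $\psi=\sum_t\hat\psi(t)\phi_t$ have nonnegative summable coefficients, listed in decreasing order as $\mu_1\ge\mu_2\ge\cdots$. The Mercer kernel $\psi(x-y)$ defines the norm $\|f\|_\psi^2=\sum_t|\hat f(t)|^2/\hat\psi(t)$.

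**Corollary 2.** *Assume the standing hypothesis, $N\ge16$, and (3.2) with the constant of Theorem 2. There is a reconstruction $\tilde f$, linear in the data, such that whenever $\|f^*\|_\psi\le1$,*
$$E\|\tilde f-f^*\|^2\le C\Big(\mu_{N+1}+\mu_1N^{-b}+\frac{\sigma^2N}m\Big).$$
*The constant depends only on $b$, and not on the kernel or the dimension.*

**Proof.** Let $\bar t$ carry the $N$ largest coefficients. Then $\min_{f\in\mathcal H_{\bar t}}\|f-f^*\|^2\le\mu_{N+1}$ and $\|f^*\|^2\le\mu_1$. Take $\tilde f=f^{\bar s}_{\mathbf z}$ on $\Omega'$ and $\tilde f=0$ otherwise, and apply Theorem 2. □

**Remark.** *One factor $\log\log N$ in (3.2) is the number of rounds, and the other is the cost of a round. We have not decided whether $m\ge CN$ suffices for every frequency set. The set $\bar s$ in Theorem 2 is shown to exist but is not constructed, and we do not know whether $\bar s=\bar t$ always works.*
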